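# From Approximate to Simultaneous Probabilistic Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic differential privacy bounds the chance of a large privacy loss against one adjacent dataset, fixed in advance. We ask what approximate differential privacy (ADP) provides when the adjacent dataset is chosen after the output is seen. We show that every $(\varepsilon,\delta)$-ADP algorithm on $n$ records is close to one with such a simultaneous guarantee, whatever the universe and the range, and we find the penalties. If $\varepsilon$ is more than doubled, the optimal multiplicative penalty on $\delta$ has order $n$ for the one-tailed guarantee and order $n^2$ for the two-tailed one. If $\varepsilon$ is increased but less than doubled, $\delta$ must be replaced by $\sqrt\delta$. We also treat groups of records, and show that subsampling makes the penalty linear in the dataset size.

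## 1. Introduction

The parameter $\delta$ of approximate differential privacy is often described as the probability that privacy fails. Probabilistic differential privacy (PrDP) makes this description literal. ADP implies PrDP with worse parameters [10, 14], and Guingona, Kolesnikov, Nierwinski, and Schweitzer [7] proved that neither parameter can escape a penalty.

In these comparisons, each pair of adjacent datasets has its own set of bad outputs. The union of these sets can be large. In the randomized response example of [7, Lemma 3.1], every output has a large absolute privacy loss against some adjacent dataset. The original definition of Machanavajjhala et al. [13] asks for a single small bad set that works for all adjacent datasets. We call this *simultaneous* PrDP. Götz et al. [6, Section 5] showed that ADP does not imply it for any nontrivial parameters. They also showed that one particular histogram algorithm satisfies it.

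Is the simultaneous guarantee available for everything that ADP can compute, if the algorithm may be changed slightly? At what cost? Does it matter whether one tail of the privacy loss is bounded, as in [7], or both, as in [14]? For a fixed pair of datasets, that choice affects $\delta$ by a factor of at most two.

Let $n$ be the number of records and $\hat\varepsilon$ the new bound on the privacy loss. We prove the following.

1. If $\hat\varepsilon>2\varepsilon$, the optimal cost has order $n\delta$ with one tail and $n^2\delta$ with two. To protect all groups of at most $r$ records, the costs are $\binom nr\delta$ and $\binom n{2r}\delta$, up to factors $e^{O(r)}$.
2. If $\varepsilon<\hat\varepsilon<2\varepsilon$, the optimal one-tailed cost has order $n\sqrt\delta$.
3. If the algorithm is run on a random half of the records, a cost of $e^{O(r)}n\delta/\varepsilon$ suffices for both tails, with $\hat\varepsilon=6\varepsilon$ and $\varepsilon\le1$.

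The general conversions that we know of depend on the universe or on the range. A union bound over adjacent datasets pays for the size of the universe. Conversions to pure privacy need $\delta$ to be small in terms of the size or dimension of the range [8, 11]. The exception is the case $n=1$, where conversions to pure privacy that multiply $\varepsilon$ by a constant are known [3, 5]. Our bounds depend on neither the universe nor the range. They are existence results, and we make no claim about running time.

## 2. Background

Let $X$ be a countable universe with at least two elements, and let $d$ be the Hamming distance on $X^n$. A randomized algorithm $\mathcal M$ with countable range $B$ is specified by the probabilities $p_a(c)=\mathbb P(\mathcal M(a)=c)$. For $f:B\to\mathbb R$, put $f_+=\max(f,0)$ and $\|f\|_+=\sum_c f(c)_+$.

The algorithm is $(\varepsilon,\delta)$-ADP if $\|p_a-e^\varepsilon p_b\|_+\le\delta$ whenever $d(a,b)\le1$. Throughout, $\varepsilon>0$ and $0<\delta<1$. Summing along a path gives the usual group privacy bound
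$$\|p_a-e^{k\varepsilon}p_b\|_+\le\delta_k:=ke^{(k-1)\varepsilon}\delta\qquad\text{if } d(a,b)\le k. \tag{1}$$

**Definition 2.1.** Fix $\varepsilon>0$ and an integer $r\ge1$. An output $c$ is *1-tailed safe* for $a$ if
$$p_a(c)\le e^{\varepsilon d(a,b)}p_b(c)\qquad\text{for all $b$ with } d(a,b)\le r.$$
It is *2-tailed safe* if also $p_b(c)\le e^{\varepsilon d(a,b)}p_a(c)$ for all such $b$. For $j\in\{1,2\}$, the algorithm is *$j$-tailed $(\varepsilon,\eta,r)$-simultaneously PrDP* (SPrDP) if, for every $a$, the output $\mathcal M(a)$ is $j$-tailed safe for $a$ with probability at least $1-\eta$.

The case $j=2$, $r=1$ is the definition from [13], as stated in [6, Definition 3].

**Definition 2.2.** A *$j$-tailed $(\hat\varepsilon,\eta,r)$-repair* of $\mathcal M$ consists of a $j$-tailed $(\hat\varepsilon,\eta,r)$-SPrDP algorithm $\mathcal M'$, with any countable range $B'$, and a map $\varphi:B'\to B$. We require that $\varphi(\mathcal M'(a))$ be within total variation distance $\eta$ of $\mathcal M(a)$ for every $a$.

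Given $\varepsilon,\delta,\hat\varepsilon$, let $D_j(n,r)$ be the infimum of those $\eta$ for which every $(\varepsilon,\delta)$-ADP algorithm on $n$ records, over every universe and range, has such a repair.

Clearly $D_j(n,r)\le1$. We allow the map $\varphi$ because probabilistic privacy is not preserved by post-processing. Our lower bounds therefore apply to every algorithm from whose output $\mathcal M$ can be approximately simulated. A randomized $\varphi$ would add nothing, since appending its value to the output keeps safe outputs safe.

We will use the calculation behind [7, Lemma 2.3] and [14, Lemma 12] in the following form.

**Lemma 2.3.** *If $f,g:B\to[0,\infty)$ and $\gamma>0$, then*
$$\sum_{c:\,f(c)>e^\gamma g(c)}f(c)\le\frac{\|f-g\|_+}{1-e^{-\gamma}}.$$

Indeed, $f-g\ge(1-e^{-\gamma})f$ on the set in question.

A *subcube* of dimension $k$ is the set of datasets that agree with a given dataset outside a given set of $k$ positions. A dataset may have infinitely many neighbors, but it lies in only $\binom nk$ subcubes of dimension $k$.

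## 3. Results

This section contains the statements and the ideas behind them. Complete proofs are in Section 4. From now on, $t=jr\le n$.

All of our upper bounds come from one lemma.

**Lemma 3.1.** *Let $\mathcal M$ be any algorithm on $X^n$. Suppose that each subcube $Q$ with $1\le\dim Q\le t$ is assigned a function $\mu_Q:B\to[0,\infty)$. Let $G_a$ be the set of outputs $c$ such that*
$$\mu_Q(c)\le p_a(c)\le e^{\hat\varepsilon\dim Q}\mu_Q(c)\qquad\text{for all such } Q\ni a.$$
*Assume that, for every $a$,*

1. *$\sum_{c\notin G_a}p_a(c)\le\eta$, and*
2. *$\sum_c\max_{Q\ni a}\big(\mu_Q(c)-p_a(c)\big)_+\le\eta$.*

*Then $\mathcal M$ has a $j$-tailed $(\hat\varepsilon,2\eta,r)$-repair.*

The repair keeps $p_a(c)$ when $c\in G_a$ and extends these values to nearby datasets. The extension is a truncated form of McShane's formula for Lipschitz functions. A formula of this kind is used for pure privacy in [2]. Using the subcubes through a dataset in place of all its neighbors is related to the use of subsets of the dataset in [12].

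Our main theorem finds the penalty when $\varepsilon$ is more than doubled.

**Theorem 3.2.** *Let $\hat\varepsilon>2\varepsilon$. There is a constant $K=K(\varepsilon,\hat\varepsilon)$ such that, for all $j$, $r$, $\delta$ and all $n\ge Kt$,*
$$K^{-t}\min\Big\{1,\binom nt\delta\Big\}\le D_j(n,r)\le K^{t}\min\Big\{1,\binom nt\delta\Big\}.$$
*Moreover, for every $n\ge t$,*
$$D_j(n,r)\le\frac{4\delta_t}{1-e^{-(\hat\varepsilon-2\varepsilon)/2}}\sum_{k=1}^t\binom nk. \tag{2}$$

For the lower bound, every set of $t$ records holds its own secret bit, as in replicated secret sharing [9]. The algorithm decodes the secrets and reports a noisy copy of one of them. Near a valid encoding, a single record affects only an $O(n^{-t})$ fraction of the decoded secrets. Far from valid encodings the algorithm rarely answers, in the spirit of [4]. Yet every secret can be flipped by changing $t$ records. When $t=2r$, the two datasets have a common midpoint, so two-tailed safety for both forces their probabilities to be comparable.

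This alone is not enough. A repair could release the secret exactly and leave the noise to $\varphi$. An output that is typical for one dataset would then be impossible for the other, and would not need to be safe for it. To prevent this, we make the identity of the reported secret depend on a few additional *pointer* records.

The next theorem shows that $2\varepsilon$ is a threshold.

**Theorem 3.3.** *Let $\varepsilon<\hat\varepsilon<2\varepsilon$. There is a constant $K=K(\varepsilon,\hat\varepsilon)$ such that, for all $j$, $r$, $\delta$ and all $n\ge t$,*
$$K^{-1}\min\{1,n\sqrt\delta\}\le D_j(n,r)\le K^t\binom nt\sqrt\delta.$$
*In particular, $D_1(n,1)$ has order $\min\{1,n\sqrt\delta\}$.*

Here $\mu_Q$ is built from the minimum of about $1/\sqrt\delta$ greedily chosen distributions. The lower bound uses a randomized response that names one likely value and one unlikely value. The theorem determines the power of $\delta$ for every $t$, but it leaves the dependence on $n$ open for $t\ge2$. We do not settle the endpoints $\hat\varepsilon=\varepsilon$ and $\hat\varepsilon=2\varepsilon$.

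The following consequences are immediate.

**Corollary 3.4.**

1. *If $\varepsilon\le1$, every $(\varepsilon,\delta)$-ADP algorithm has a 2-tailed $(3\varepsilon,O(n^2\delta/\varepsilon),1)$-repair, with an absolute implied constant.*
2. *Fix $\hat\varepsilon>2\varepsilon$ and let $\delta=n^{-2}$. As $n\to\infty$, $D_1(n,1)$ tends to zero, while $D_2(n,1)$ stays bounded away from zero.*
3. *Fix $n$, $\varepsilon$, and $\hat\varepsilon$. If $D_j(n,r)=o(\sqrt\delta)$ as $\delta\to0$, then $\hat\varepsilon\ge2\varepsilon$.*

Suppose that $\delta$ decays faster than every power of $n$ and that $1/\varepsilon$ grows at most polynomially. By the first statement, ADP and the definition of [13] then solve the same problems, up to a constant factor in $\varepsilon$ and a negligible error.

Finally, subsampling removes the binomial coefficient. For $N\ge n$, let $\mathcal M_N$ be the algorithm on $X^N$ that runs $\mathcal M$ on the records at a uniformly random ordered $n$-tuple of distinct positions.

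**Theorem 3.5.** *Let $\mathcal M$ be $(\varepsilon,\delta)$-ADP on $X^n$, where $\varepsilon\le1$. If $N\ge2n$ and $1\le r\le N/8$, then $\mathcal M_N$ has a 2-tailed*
$$\Big(\frac{12\varepsilon n}{N},\ \frac{3N\delta}{\varepsilon}e^{18rn/N},\ r\Big)\text{-repair}.$$

On independent, identically distributed records, $\mathcal M_N$ and $\mathcal M$ have the same output distribution. Thus, for statistical problems, doubling the sample size makes the penalty linear in the dataset size. For $\varepsilon=1$ and $\hat\varepsilon=12n/N$, the error is $3N\delta e^{3\hat\varepsilon r/2}$. This has the same exponential form as the bound (1) for one fixed group, although it covers all groups at once.

The proof starts from the standard coupling for subsampling (see [1]). Instead of a union bound, it uses a single function of the output to control the errors of all subcubes through a dataset.

## 4. Proofs

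*Proof of Lemma 3.1.* Suppose that $c\in G_a$ and $1\le d(a,b)\le t$. Let $Q$ be the smallest subcube containing $a$ and $b$. Its dimension is $d(a,b)$, so
$$e^{-\hat\varepsilon d(a,b)}p_a(c)\le\mu_Q(c). \tag{3}$$
If $c\in G_b$ as well, then $\mu_Q(c)\le p_b(c)$. Therefore
$$p_a(c)\le e^{\hat\varepsilon d(a,b)}p_b(c)\qquad\text{if } c\in G_a\cap G_b\text{ and } d(a,b)\le t. \tag{4}$$
Define
$$q_b(c)=\sup\big\{e^{-\hat\varepsilon d(a,b)}p_a(c):\ d(a,b)\le r,\ c\in G_a\big\},$$
with $\sup\emptyset=0$. By (3), we have $q_b\le p_b+\max_{Q\ni b}(\mu_Q-p_b)_+$, and so $\sum_cq_b(c)\le1+\eta$. Let $\mathcal M'(b)$ output $c$ with probability $q_b(c)/(1+\eta)$, and a new symbol with the remaining probability. Let $\varphi$ fix $B$ and send the new symbol anywhere.

Let $c\in G_a$. By (4), $q_a(c)=p_a(c)$. If $d(a,b)\le r$, the definition of $q_b$ gives $q_b(c)\ge e^{-\hat\varepsilon d(a,b)}q_a(c)$. If $j=2$, every dataset $a'$ in the supremum defining $q_b(c)$ satisfies $d(a,a')\le2r=t$. By (4) and the triangle inequality,
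$$e^{-\hat\varepsilon d(a',b)}p_{a'}(c)\le e^{\hat\varepsilon(d(a,a')-d(a',b))}p_a(c)\le e^{\hat\varepsilon d(a,b)}q_a(c).$$
Thus, under $\mathcal M'$, every element of $G_a$ is $j$-tailed safe for $a$.

The probability that $\mathcal M'(a)\in G_a$ is at least $(1-\eta)/(1+\eta)\ge1-2\eta$. On $G_a$, the mass function of $\mathcal M'(a)$ is at most $p_a$. Hence the total variation distance is also at most $2\eta$. □

The upper bounds in Theorems 3.2 and 3.3 use the following special case.

**Lemma 4.1.** *Let $0<\kappa<\hat\varepsilon$, $\gamma=(\hat\varepsilon-\kappa)/2$, and $V=\sum_{k=1}^t\binom nk$. Suppose that each subcube $Q$ of dimension $k\in[1,t]$ has a function $u_Q\ge0$ such that*
$$\|u_Q-p_a\|_+\le\beta\quad\text{and}\quad\|p_a-e^{\kappa k}u_Q\|_+\le\beta\qquad\text{for all } a\in Q.$$
*Then $\mathcal M$ has a $j$-tailed $\big(\hat\varepsilon,\,4V\beta/(1-e^{-\gamma}),\,r\big)$-repair.*

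*Proof.* Take $\mu_Q=e^{-\gamma}u_Q$. If $c\notin G_a$, then some $Q\ni a$ satisfies $u_Q(c)>e^\gamma p_a(c)$ or $p_a(c)>e^\gamma e^{\kappa k}u_Q(c)$. By Lemma 2.3, each of these $2V$ events has $p_a$-probability at most $\beta/(1-e^{-\gamma})$. The sum in the second condition of Lemma 3.1 is at most $V\beta$. So that lemma applies with $\eta=2V\beta/(1-e^{-\gamma})$. □

*Proof of Theorem 3.2.* For each subcube $Q$ of dimension $k$, choose any $b\in Q$ and put $u_Q=e^{-k\varepsilon}p_b$. By (1), Lemma 4.1 applies with $\kappa=2\varepsilon$ and $\beta=\delta_t$. This proves (2). The other upper bound follows from $V\le(en/t)^t\le e^t\binom nt$.

We turn to the lower bound.

*The algorithm.* Put $h=\lceil(\hat\varepsilon t+\ln2)/\varepsilon\rceil$ and $m=n-2h$. If $K$ is large enough, then $m\ge\max\{t,n/2\}$. Let $\mathcal T$ be the family of $t$-element subsets of $[m]$, identified in any way with a cyclic group of order $\binom mt$.

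The first $m$ records are *shares*, with values in $\{0,1\}^{\mathcal T}$. The last $2h$ records are *pointers*, with values in $\mathcal T$. Formally, $X=\{0,1\}^{\mathcal T}\times\mathcal T$, and the algorithm ignores the unused component of each record. In the particular datasets constructed below, that component has a fixed value.

Encode $s\in\{0,1\}^{\mathcal T}$ by the shares $w(s)=(w_1(s),\dots,w_m(s))$, where $w_i(s)_T=s_T$ if $i\in T$ and $w_i(s)_T=0$ otherwise. If $s_T\ne s'_T$, then $w(s)$ and $w(s')$ differ at every position in $T$. Since $\binom\ell t/\binom mt\le(\ell/m)^t$ for $\ell\le m$,
$$d(w(s),w(s'))\le\ell\quad\Longrightarrow\quad|\{T:s_T\ne s'_T\}|\le(\ell/m)^t\,|\mathcal T|. \tag{5}$$

For a dataset $a$, let $w(s(a))$ be an encoding nearest to its shares, with ties broken by a fixed order. Let $k(a)$ be the distance from the shares to that encoding. For $v\in\mathcal T$, let
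$$g_v(a)=\big(\#\{\text{pointers equal to }v\}-h\big)_+,\qquad g(a)=\sum_vg_v(a).$$
Since there are $2h$ pointers, at most one $g_v(a)$ is nonzero, and $g(a)\le h$. For the same reason, changing one pointer changes at most one $g_v$, and by at most $1$.

For $U\in\mathcal T$ and $y\in\{0,1\}$, define
$$f_a(U,y)=\sum_vg_v(a)\,\mathbf 1[y=s(a)_{U+v}],\qquad p_a(U,y)=\frac{\lambda}{2|\mathcal T|}\,e^{\varepsilon(f_a(U,y)-h-k(a))},$$
where
$$\lambda=\min\big\{1/2,\ e^{-\varepsilon}(\varepsilon m/t)^t\delta\big\}.$$
These outputs have total probability
$$\omega(a)=\tfrac\lambda2\,e^{-\varepsilon(h+k(a))}\big(1+e^{\varepsilon g(a)}\big)\le\lambda e^{-\varepsilon k(a)},$$
divided equally among the values of $U$. With probability $1-\omega(a)$, the algorithm outputs $\bot$.

*The algorithm is $(\varepsilon,\delta)$-ADP.* Let $a$ and $b$ be adjacent. The numbers $\omega(a)$ and $\omega(b)$ are at most $1/2$ and are within a factor $e^\varepsilon$ of each other. If $\omega(a)\le\omega(b)$, then
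$$\frac{1-\omega(a)}{1-\omega(b)}\le1+\frac{\omega(b)-\omega(a)}{\omega(b)}\le2-e^{-\varepsilon}\le e^\varepsilon.$$
So $p_a(\bot)\le e^\varepsilon p_b(\bot)$ in all cases.

If $a$ and $b$ differ in a pointer, then $k(a)=k(b)$ and $|f_a-f_b|\le1$. Hence $p_a\le e^\varepsilon p_b$.

Suppose that they differ in a share, and put $k=k(a)$. Then $|k(b)-k|\le1$, and the two nearest encodings are within distance $2k+2$. By (5), $f_a(U,\cdot)=f_b(U,\cdot)$ for all but a fraction $((2k+2)/m)^t$ of the values of $U$. Where they agree, $p_a\le e^\varepsilon p_b$. Using $\sup_{x>0}x^te^{-\varepsilon x}=(t/(e\varepsilon))^t$, we obtain
$$\|p_a-e^\varepsilon p_b\|_+\le\lambda e^{-\varepsilon k}\Big(\frac{2k+2}m\Big)^t\le\lambda e^\varepsilon\Big(\frac t{\varepsilon m}\Big)^t\le\delta.$$

*Every repair has a large error.* Let $a(s,v)$ be the dataset with shares $w(s)$ and all pointers equal to $v$. Call $(U,y)$ *right* for $(s,v)$ if $y=s_{U+v}$, and *wrong* otherwise. The symbol $\bot$ is neither. On input $a(s,v)$,
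$$\mathbb P(\text{right})=\lambda/2,\qquad\mathbb P(\text{wrong})=\lambda e^{-\varepsilon h}/2\le\lambda e^{-\hat\varepsilon t}/4. \tag{6}$$

Let $(\mathcal M',\varphi)$ be a $j$-tailed $(\hat\varepsilon,\eta,r)$-repair, and write $q_a(c)=\mathbb P(\mathcal M'(a)=c)$. Choose $s\in\{0,1\}^{\mathcal T}$ and $v,v'\in\mathcal T$ independently and uniformly. Fix an output $c$ with $\varphi(c)=(U,y)$. Put $T=U+v$, and let $s'$ be $s$ with coordinate $T$ flipped.

We form a path $x_0,\dots,x_L$ of length $L=4h+t$ from $x_0=a(s,v)$ to $x_L=a(s',v)$. It has three stages, and each stage treats its positions one at a time in increasing order:

1. set the pointers to $v'$;
2. replace $w_i(s)$ by $w_i(s')$ for $i\in T$;
3. set the pointers back to $v$.

For each $i$, the distribution of $x_i$ does not depend on $c$. Indeed, in the three stages $x_i$ is a fixed function of $(s,v,v')$, of $(s,T,v')$, and of $(s',v,v')$, respectively. Each of these triples is uniformly distributed, whatever $U$ is. Since $\mathcal M'$ is SPrDP, it follows that
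$$\sum_{c:\,\varphi(c)\ne\bot}\mathbb E\Big[q_{x_i}(c)\,\mathbf 1[c\text{ is not safe for }x_i]\Big]\le\eta. \tag{7}$$

We claim that
$$q_{x_0}(c)\le e^{\hat\varepsilon t}q_{x_L}(c)+e^{\hat\varepsilon L}\sum_{i=0}^Lq_{x_i}(c)\,\mathbf 1[c\text{ is not safe for }x_i]. \tag{8}$$
If $c$ is not safe for some $x_i$, take the first such $i$. Safety at the earlier points gives $q_{x_0}(c)\le e^{\hat\varepsilon i}q_{x_i}(c)$, and (8) holds.

Otherwise $c$ is safe for both $x_0$ and $x_L$, which are at distance $t$. If $j=1$, then $t=r$ and (8) follows directly. If $j=2$, take a dataset $z$ at distance $r$ from both. Then $q_{x_0}(c)\le e^{\hat\varepsilon r}q_z(c)\le e^{2\hat\varepsilon r}q_{x_L}(c)$. This proves the claim.

Multiply (8) by the indicator that $\varphi(c)$ is right for $(s,v)$, take expectations, and sum over $c$. For fixed $c$, the map $(s,v)\mapsto(s',v)$ is a bijection that exchanges right and wrong. Let $\mathbb P'$ refer to $\varphi(\mathcal M'(a(s,v)))$ with $(s,v)$ uniform. By (7),
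$$\mathbb P'(\text{right})\le e^{\hat\varepsilon t}\,\mathbb P'(\text{wrong})+(L+1)e^{\hat\varepsilon L}\eta.$$
Both probabilities are within $\eta$ of those in (6). Hence
$$\lambda/4\le(L+3)e^{\hat\varepsilon L}\eta.$$
Finally, $L=O(t)$ with a constant depending only on $\varepsilon$ and $\hat\varepsilon$, and $(m/t)^t\ge(2e)^{-t}\binom nt$. The lower bound follows. □

*Proof of Theorem 3.3.* Fix a subcube $Q$ of dimension $k\le t$, and put $\sigma=\sqrt{\delta_t}$. Start with $u=p_b$ for some $b\in Q$. As long as some $a\in Q$ has $\|u-p_a\|_+>\sigma$, replace $u$ by $\min(u,p_a)$. Each step lowers $\sum_cu(c)$ by more than $\sigma$, so the process stops after at most $1/\sigma$ steps. Call the result $u_Q$.

For all $a\in Q$, we then have $\|u_Q-p_a\|_+\le\sigma$. Also, $u_Q$ is the minimum of at most $1+1/\sigma$ functions $p_b$ with $b\in Q$. By (1),
$$\|p_a-e^{k\varepsilon}u_Q\|_+\le\min\{1,(1+1/\sigma)\delta_t\}\le2\sigma.$$
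Lemma 4.1, with $\kappa=\varepsilon$ and $\beta=2\sigma$, gives the upper bound.

For the lower bound it suffices to treat $j=r=1$, since every repair is also a repair of that kind. Let $X=[m]$, where
$$m=n+2+\Big\lceil\sqrt{(e^\varepsilon-1)/\delta}\Big\rceil,$$
and put $Z=m-2+2\cosh\varepsilon$. Independently for each record $a_i$, the algorithm outputs an ordered pair $(u_i,v_i)$ of distinct elements of $[m]$, with probability
$$\frac{\exp\big(\varepsilon\mathbf 1[u_i=a_i]-\varepsilon\mathbf 1[v_i=a_i]\big)}{(m-1)Z}.$$
If a record changes from $x$ to $x'$, the likelihood ratio exceeds $e^\varepsilon$ only when the corresponding pair is $(x,x')$. So
$$\|p_a-e^\varepsilon p_b\|_+=\frac{e^\varepsilon-1}{(m-1)Z}\le\delta$$
whenever $d(a,b)=1$, and the algorithm is $(\varepsilon,\delta)$-ADP.

Let $E_+$ be the event that exactly one index $i$ has $a_i\in\{u_i,v_i\}$, and that $a_i=u_i$ for this index. Define $E_-$ in the same way, with $a_i=v_i$. For every $a$, we have $\mathbb P(E_\pm)=e^{\pm\varepsilon}\pi$, where
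$$\pi=\frac nZ\Big(\frac{m-2}Z\Big)^{n-1}\ge\frac nZ\,e^{-2\cosh\varepsilon}.$$
The inequality uses $m-2\ge n$. Thus $\pi$ is at least $\min\{1,n\sqrt\delta\}$ times a positive constant depending only on $\varepsilon$.

Consider a 1-tailed $(\hat\varepsilon,\eta,1)$-repair, run on a uniformly random dataset. Fix an output $c$, and hence the pairs $\varphi(c)$. Changing the distinguished record from $u_i$ to $v_i$ is a bijection from the datasets satisfying $E_+$ to those satisfying $E_-$. It sends each dataset to an adjacent one. Summing the safety inequalities gives $\mathbb P'(E_+)\le e^{\hat\varepsilon}\mathbb P'(E_-)+\eta$. Together with the bound on total variation distance, this yields
$$(e^\varepsilon-e^{\hat\varepsilon-\varepsilon})\,\pi\le(2+e^{\hat\varepsilon})\,\eta.$$
The coefficient on the left is positive because $\hat\varepsilon<2\varepsilon$. □

*Proof of Theorem 3.5.* Put $t=2r\le N/4$, $\rho=n/N$, and $\alpha=3\rho\varepsilon$. Fix $a\in X^N$. Let $I$ be the random tuple of positions, and let $P_I$ be the mass function of $\mathcal M$ on the records at those positions. For $S\subseteq[N]$ with $|S|\le t$, define
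$$f_S=\mathbb E[P_I\mid I\cap S=\emptyset].$$
Then $f_\emptyset$ is the mass function of $\mathcal M_N(a)$, and $f_S$ depends only on the records outside $S$. We may therefore assign the function
$$\mu_Q=e^{-2\alpha|S|}f_S$$
to the subcube $Q$ through $a$ with free positions $S$. We will verify the hypotheses of Lemma 3.1 with $\hat\varepsilon=4\alpha$.

*A single error function.* Given $I$, choose $i'$ uniformly outside $I$. For $i\in I$, let $I^i$ be $I$ with $i$ replaced by $i'$. Define functions on $B$ by
$$R_i=(P_I-e^\varepsilon P_{I^i})_++(P_{I^i}-e^\varepsilon P_I)_+,\qquad W=\mathbb E\sum_{i\in I}R_i.$$
Since $\mathcal M$ is ADP, $\sum_cW(c)\le2n\delta$.

Fix $S$ with $|S|<t$ and a position $i\notin S$. Let
$$\theta=\mathbb P(i\in I\mid I\cap S=\emptyset)=\frac n{N-|S|}\le\frac{4\rho}3\le\frac23.$$
Because $1-x\ge e^{-2x}$ on $[0,2/3]$,
$$\mathbb P(I\cap S=\emptyset)=\prod_{l=0}^{|S|-1}\Big(1-\frac n{N-l}\Big)\ge e^{-3\rho t}.$$
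Also $|S|/(N-n)\le1/2$. So the event $A=\{I\cap S=\emptyset,\ i\in I,\ i'\notin S\}$ has probability at least $\theta e^{-3\rho t}/2$. Writing $E=2e^{3\rho t}W$, we get $\mathbb E[R_i\mid A]\le E/\theta$.

Given $A$, the tuple $I$ is uniform among those that contain $i$ and avoid $S$. By symmetry, $I^i$ is uniform among those that avoid $S\cup\{i\}$. Thus $F=\mathbb E[P_I\mid A]$ satisfies
$$f_S=\theta F+(1-\theta)f_{S\cup\{i\}},\qquad e^{-\varepsilon}f_{S\cup\{i\}}-\frac E\theta\le F\le e^\varepsilon f_{S\cup\{i\}}+\frac E\theta.$$
As $\varepsilon\le1$, we have
$$1+\theta(e^\varepsilon-1)\le1+2\theta\varepsilon\le e^\alpha,\qquad1-\theta(1-e^{-\varepsilon})\ge1-\theta\varepsilon\ge e^{-\alpha}.$$
Therefore
$$e^{-\alpha}f_{S\cup\{i\}}-E\le f_S\le e^\alpha f_{S\cup\{i\}}+E.$$
Put $H=e^{\alpha t}E$ and iterate. For every $S$ of size $k\le t$,
$$e^{-\alpha k}f_S-kH\le f_\emptyset\le e^{\alpha k}f_S+kH. \tag{9}$$
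The function $H$ does not depend on $S$.

*The two conditions.* Let $\gamma=\alpha e^{-\alpha t}$. For $k\le t$, we have $1+k\gamma\le e^{\alpha k}$ and $1-k\gamma\ge e^{-\alpha k}$. The second inequality follows from $1-e^{-x}\ge xe^{-x}$. So if $H(c)\le\gamma f_\emptyset(c)$, then (9) gives
$$\mu_Q(c)\le f_\emptyset(c)\le e^{4\alpha k}\mu_Q(c)$$
for every subcube $Q\ni a$ of dimension $k\in[1,t]$. That is, $c\in G_a$. Hence
$$\sum_{c\notin G_a}f_\emptyset(c)\le\frac1\gamma\sum_cH(c).$$
By (9) again, every such $Q$ satisfies
$$\mu_Q-f_\emptyset\le ke^{-\alpha k}H\le H/\alpha\le H/\gamma.$$
Both conditions of Lemma 3.1 therefore hold with $\eta=\frac{4N\delta}{3\varepsilon}e^{18\rho r}$, since
$$\frac1\gamma\sum_cH(c)\le\frac{4n\delta}\alpha\,e^{(3\rho+2\alpha)t}\le\frac{4N\delta}{3\varepsilon}\,e^{18\rho r}.$$
As $4\alpha=12\varepsilon n/N$ and $2\eta\le3N\delta e^{18\rho r}/\varepsilon$, the theorem follows. □
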